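# A Thermostat Driven by One Brownian Motion with a Dimension-Free $L^2$ Convergence Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract** We construct an explicit thermostat in which one scalar Brownian motion drives all $n$ momenta. The noise acts on each pair of momentum components through two planar vector fields, applied alternately in time, which depend neither on the potential nor on $n$. The canonical measure is ergodic for every smooth confining potential on a connected configuration space. If the configuration space is $\mathbb R^n$ or a torus, the Hessian is bounded below by $-K$, and the Poincaré constant $m$ is positive, then the dynamics with coupling $\gamma$ converges in $L^2$ at rate $c\,m\gamma/(m+K+\gamma^2)$. The constant $c$ is absolute but not explicit. For convex potentials, the $L^2$ relaxation time is therefore at most an absolute multiple of that of Langevin dynamics with friction $\gamma$, which uses $n$ Brownian motions. Under the hypotheses of the rate estimate, almost every fixed realization of the noise is mixing along equally spaced times.

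**Keywords** Ergodicity · Hypocoercivity · Degenerate noise · Molecular dynamics · Stable spectral gap

## 1 Introduction

A thermostat should bring a molecular system to equilibrium quickly while interfering little with its motion. This paper asks how many sources of noise are needed for that purpose.

Choose units in which the masses and the temperature equal one. The energy and the canonical measure are then
$$H(q,p)=\tfrac12|p|^2+V(q),\qquad d\mu=Z^{-1}e^{-H}\,dq\,dp,$$
where $q$ and $p$ have $n$ components. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, and $L^2_0$ for the functions of mean zero. A thermostat is judged by whether its time averages converge to averages over $\mu$, by how fast its evolution operator decays on $L^2_0$, and by how much it changes autocorrelation functions.

The benchmark is Langevin dynamics,
$$dq=p\,dt,\qquad dp=-\nabla V\,dt-\gamma p\,dt+\sqrt{2\gamma}\,dB,\tag{1}$$
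where $B$ consists of $n$ independent Brownian motions. Define the Poincaré constant
$$m=\inf_u\ \|\nabla u\|^2/\operatorname{Var}_\mu(u),$$
the infimum being over nonconstant, smooth, compactly supported functions $u(q)$. Suppose that $\nabla^2V\ge-K\,\mathrm{Id}$. Cao, Lu and Wang [7] showed, under growth conditions on $V$, that (1) converges in $L^2$ at a rate at least an absolute multiple of
$$\frac{m\gamma}{m+K+\gamma^2}.\tag{2}$$
See also [11, 13]. The dimension does not appear in (2).

The Nosé-Hoover method [17, 21] uses no noise, and it can fail to be ergodic [18]. Samoletov, Dettmann and Chaplain [23] added one scalar Brownian motion to its thermostat variable, and stochastic velocity rescaling [6] also uses a single noise. Leimkuhler, Noorizadeh and Theil [19] generalized the scheme of [23] by allowing a time-dependent skew-symmetric matrix to act on the momenta. Without this matrix, they proved ergodicity for harmonic potentials with distinct frequencies and showed that resonances destroy it. In experiments they saw convergence about as fast as that of (1). They noted that a rigorous comparison of spectral gaps is difficult, because the noise is so degenerate.

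Their work raises the question of whether one Brownian motion can do the work of $n$. We show that it can, in the sense of (2). Our thermostat is not a member of the family in [19]. It keeps the scalar noise and the time-dependent skew-symmetric coupling, but the noise acts directly on the momenta, and a nonlinear planar vector field replaces the feedback on the kinetic energy. It is ergodic for every confining potential (Theorem 1). On $\mathbb R^n$ or a torus, with $\nabla^2V\ge-K\,\mathrm{Id}$ and $m>0$, it attains the rate (2) up to an absolute constant (Theorem 2).

The proof uses two facts. First, two explicit circle actions on the Gaussian plane have a spectral gap that stays bounded below when they act simultaneously on any number of copies of the plane. Second, each circle action contains the reversal $p\mapsto-p$. Time-reversal symmetry then forces a slowly decaying solution to be nearly constant in time, so the two actions can be combined even though they are never applied together.

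Exponential convergence is known for Nosé-Hoover type methods with independent noise on every momentum [16, 20]. For Gaussian targets, optimal rates have been obtained with noise of rank one, using a drift tailored to the target and coefficients that grow with $n$; see [2] and the references there. Measure-preserving Stratonovich noise was added to overdamped Langevin dynamics in [1]. We know of no earlier estimate of the form (2) with a bounded number of Brownian motions.

Several tools are borrowed. A gap that survives tensor products is Popa's stable spectral gap [22], and we detect it through Bekka's invariant states [5] and microlocal defect measures [15]. Excluding invariant measures on a bundle of directions goes back to Furstenberg [14]. Pseudodifferential methods give mixing for random volume-preserving maps of a fixed compact manifold in [4, 8]. Our test function in Sect. 3.3 is the usual one in $L^2$ hypocoercivity [9].

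## 2 Equations of Motion and Invariant Measure

Let $\Omega$ be a connected open subset of $\mathbb R^n$ or of a flat torus $\mathbb T^n$. Throughout, $V\in C^\infty(\Omega)$ is *confining*: its sublevel sets are compact and $e^{-V}$ is integrable. This includes Lennard-Jones particles with a smooth cutoff in a periodic box of dimension two or three, where $\Omega$ is the complement of the collision set.

We take $n=2N$ and group the components in pairs, so that $p=(p_1,\dots,p_N)$ with $p_j\in\mathbb R^2$. If $n$ is odd, append one Gaussian momentum component that feels no force and moves no position. Such idle components do not affect the proofs.

For $z\in\mathbb R^2$ put $Jz=(-z_2,z_1)$ and
$$h(z)=\frac{e^{|z|^2/2}-1}{|z|^2}\,(3z_1^2+z_2^2),\qquad A(\ell)=\frac{\ell}{\sqrt{(\ell+1)(\ell+3)}}.$$
Define two planar vector fields by
$$Y_0(z)=Jz,\qquad Y_1(z)=e^{|z|^2/2}\,J\nabla(A\circ h)(z).\tag{3}$$
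The thermostat with coupling $\gamma>0$ is the Stratonovich system
$$dq=p\,dt,\qquad dp_j=-\nabla_{q_j}V\,dt+\sqrt{2\gamma}\;Y_{\sigma(t)}(p_j)\circ dW,\qquad j=1,\dots,N.\tag{4}$$
Here $W$ is one scalar Brownian motion, common to all $j$. The index $\sigma(t)$ is $1$ when $\lfloor\gamma t\rfloor$ is even and $0$ when it is odd.

Let $\kappa$ be the standard Gaussian measure on $\mathbb R^2$.

**Lemma 1** *The fields $Y_0,Y_1$ are analytic, odd and globally Lipschitz. Their flows preserve $\kappa$, and each flow equals $z\mapsto-z$ at time $\pi$. Their orbits are the level sets of $|z|$ and of $h$, respectively.*

*Proof* Only $Y_1$ needs an argument. It is analytic and odd because $h\ge0$ is analytic and even. The field $e^{-|z|^2/2}Y_1$ is divergence free, so $\kappa$ is preserved.

On $\mathcal P=\mathbb R^2\setminus\{0\}$ use the polar angle $\theta$ and the coordinate $x=\log(e^{|z|^2/2}-1)$. With $w(\theta)=2+\cos2\theta$ we have
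$$d\kappa=\frac{e^x}{(1+e^x)^2}\,dx\,\frac{d\theta}{2\pi},\qquad h=e^xw,$$
$$Y_0=\partial_\theta,\qquad Y_1=a\Big(\partial_\theta-\frac{w'}{w}\partial_x\Big),\qquad a=(1+e^x)^2\,w\,A'(h).\tag{5}$$
In terms of $\zeta=e^{-|z|^2/2}=(1+e^x)^{-1}$,
$$a=\frac{w\,\big(2w(1-\zeta)+3\zeta\big)}{\big[(w(1-\zeta)+\zeta)(w(1-\zeta)+3\zeta)\big]^{3/2}}.\tag{6}$$
This is a smooth positive function of $(\zeta,\theta)\in[0,1]\times S^1$. Moreover $\partial_\theta=Jz$, $\partial_x=(1-\zeta)z/|z|^2$, and $\nabla\zeta,\nabla\theta=O(1/|z|)$. Hence $DY_1$ is bounded for $|z|\ge1$, and so everywhere.

An elementary integral gives $A(\ell)=\pi^{-1}\int_0^\pi\ell/(\ell+w)\,d\theta$. On the curve $h=\ell$, the time needed to advance $\theta$ by $\pi$ is therefore
$$\int_0^\pi\frac{d\theta}{a}=\frac1{A'(\ell)}\int_0^\pi\frac{w\,d\theta}{(\ell+w)^2}=\pi.$$
Since $w$ has period $\pi$, the coordinate $x$ has then returned to its initial value. □

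Introduce the operators
$$L_H=p\cdot\nabla_q-\nabla V\cdot\nabla_p,\qquad X_i=\sum_{j=1}^NY_i(p_j)\cdot\nabla_{p_j},\qquad Rf(q,p)=f(q,-p).$$
Both $L_H$ and $X_i$ are skew-symmetric on $C_c^\infty\subset L^2(\mu)$. The reversal $R$ anticommutes with $L_H$ and commutes with $X_i$.

The flow of $X_i$ has period $2\pi$ and equals $R$ at time $\pi$. Let $\Pi_i$ be the average over this flow, which is an orthogonal projection. Then
$$R\Pi_i=\Pi_iR=\Pi_i,\qquad\|f-\Pi_if\|\le\|X_if\|.\tag{7}$$
The inequality holds whenever $f$ and its distributional derivative $X_if$ lie in $L^2$, by Fourier expansion along the flow.

Let $Q^i_t$ be the transition semigroup of (4) with $\sigma$ frozen at $i$. Its generator is $L_H+\gamma X_i^2$.

**Lemma 2** *Solutions of (4) exist for all time. Each $Q_t=Q^i_t$ preserves $\mu$ and satisfies $Q_t^*=RQ_tR$. For $f\in L^2(\mu)$ and $\varphi\in C_c^\infty$,*
$$\|Q_tf\|^2+2\gamma\int_0^t\|X_iQ_sf\|^2\,ds\le\|f\|^2,\tag{8}$$
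$$\langle Q_tf-f,\varphi\rangle=\int_0^t\langle Q_sf,(-L_H+\gamma X_i^2)\varphi\rangle\,ds.\tag{9}$$

*Proof* By Lemma 1, $(L_H+\gamma X_i^2)H\le C\gamma|p|^2\le 2C\gamma(H-\min V)$. Since $H$ has compact sublevel sets, there is no explosion.

Let $\chi_k=\chi(H/k)$, where $\chi$ is smooth, equals $1$ on $(-\infty,1]$ and vanishes on $[2,\infty)$. The operator
$$L_k=\chi_kL_H+\gamma X_i\chi_k^2X_i$$
generates a diffusion whose drift and noise fields are smooth and compactly supported. Its semigroup therefore preserves $C_c^\infty$ and solves the Kolmogorov equation classically. Since $L_H\chi_k=0$, we have $L_k^*=RL_kR$ on $C_c^\infty$. Integration by parts now gives all the assertions for this semigroup and $f\in C_c^\infty$, with $\chi_kX_i$ in place of $X_i$ in (8), and with $k$ large in (9).

The truncated and original processes agree until $H$ reaches $k$. So the truncated semigroups, applied to $f$, converge to $Q_tf$ boundedly and pointwise. The identities pass to the limit, and (8) follows by weak lower semicontinuity. Density extends the result to $f\in L^2(\mu)$. □

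We write $P_tf(q,p)=\mathbb E_{q,p}f(q(t),p(t))$ for the evolution operator of (4) started at time zero. It preserves $\mu$, and over one period it equals
$$M=P_{2/\gamma}=Q^1_{1/\gamma}Q^0_{1/\gamma}.$$

## 3 Ergodicity and Rate of Convergence

**Theorem 1** *Let $V$ be confining and $\gamma>0$. For every absolutely continuous initial distribution, the law of the solution of (4) converges to $\mu$ in total variation. For each $O\in L^1(\mu)$ and $\mu$-almost every initial point,*
$$\lim_{\tau\to\infty}\frac1\tau\int_0^\tau O(q(t),p(t))\,dt=\int O\,d\mu\qquad\text{almost surely.}$$

The main result is the following.

**Theorem 2** *There is an absolute constant $c>0$ with the following property. Let $\Omega=\mathbb R^n$ or $\mathbb T^n$. Let $V$ be confining, with $m>0$ and $\nabla^2V\ge-K\,\mathrm{Id}$ for some $K\ge0$. Then for all $\gamma>0$, $t\ge0$ and $f\in L^2_0$,*
$$\|P_tf\|\le2e^{-\lambda t}\|f\|,\qquad\lambda=\frac{c\,m\gamma}{m+K+\gamma^2}.\tag{10}$$

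The exceptional null set in Theorem 1 is necessary, because a system at rest at a critical point of $V$ stays there. Both fields are also needed. For $V=0$ on a torus, $Y_0$ alone conserves each $|p_j|$, and $Y_1$ alone conserves each $h(p_j)$.

As an example, consider a pinned anharmonic crystal on any finite graph, with scalar displacements $q^{(i)}$:
$$V(q)=\tfrac12|q|^2+\sum_{i\sim l}U(q^{(i)}-q^{(l)}),$$
where $U\ge0$ is smooth and convex. Here $K=0$, and $m\ge1$ by the Bakry-Émery criterion [3]. Thus $\lambda\ge c\gamma/(1+\gamma^2)$, whatever the size of the crystal. The case $U=0$ is the fully resonant oscillator that serves as a counterexample in [19].

Both theorems rest on an inequality for the momenta alone.

**Theorem 3** *There is a constant $C_*$ such that, for every $N$ and every $f\in L^2(\kappa^{\otimes N})$ of mean zero,*
$$\|f\|^2\le C_*\big(\|f-\Pi_0f\|^2+\|f-\Pi_1f\|^2\big).\tag{11}$$

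From now on, $C$ denotes an absolute constant that may change from line to line.

### 3.1 A Gap Independent of the Number of Particles

Let $G$ be the group of diffeomorphisms of $\mathcal P$ generated by the flows of $Y_0$ and $Y_1$.

**Lemma 3** *Inequality (11) holds for $N=1$, with some constant.*

*Proof* Put $y=\log w(\theta)$. Under $\kappa$ it is independent of $x$. Since $|w'/w|\le2$, its density on $(0,1)\subset(0,\log3)$ is at least $1/\pi$.

By Lemma 1 we can write $\Pi_0f=F_0(x)$ and $\Pi_1f=F_1(x+y)$. Set $\varepsilon=\|\Pi_0f-\Pi_1f\|$. Fix $\chi\in C_c^\infty(0,1)$ with integral one, and let $F(x)=\int F_1(x+y)\chi(y)\,dy$. Then
$$F(x)-F_0(x)=\int\big(F_1(x+y)-F_0(x)\big)\chi(y)\,dy,$$
$$F'(x)=-\int\big(F_1(x+y)-F_0(x)\big)\chi'(y)\,dy.$$
By Cauchy-Schwarz, $\|F-F_0\|+\|F'\|\le C\varepsilon$.

The density of $x$ lies between $e^{-|x|}/4$ and $e^{-|x|}$. It therefore inherits a Poincaré inequality from the two-sided exponential law [3, Sect. 4.4], and $\operatorname{Var}F\le C\varepsilon^2$. Hence $\|f\|\le\|f-\Pi_0f\|+C\varepsilon$, while $\varepsilon\le\|f-\Pi_0f\|+\|f-\Pi_1f\|$. □

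Let $\Sigma\cong\mathcal P\times S^1$ be the bundle of cotangent directions over $\mathcal P$. An element $g\in G$ acts on it by
$$\hat g(z,[\eta])=\big(gz,[Dg(z)^{-T}\eta]\big).$$
Let $\mathcal Z$ be the linear span of $Y_0$ and all rotated copies of $Y_1$. The flows of these spanning fields belong to $G$. By (5), the values of $\mathcal Z$ span the tangent plane at every point of $\mathcal P$.

**Lemma 4** *There is no nonzero finite $G$-invariant measure on $\Sigma$ whose projection to $\mathcal P$ is absolutely continuous.*

*Proof* We work in the coordinates $(x,\theta)$ near $z_*=(0,0)$. The fields
$$\frac{Y_1(x,\theta)}{a(0,0)}-Y_0,\qquad\frac{Y_1(x,\theta+\pi/2)}{a(0,\pi/2)}-Y_0$$
belong to $\mathcal Z$ and vanish at $z_*$. By (5), their Jacobians at $z_*$ have zero diagonal. The upper right entry is $-w''/w$ and the lower left entry is $\partial_x\log a$, evaluated at $\theta=0$ and $\theta=\pi/2$ respectively.

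At these two angles, (6) shows that $a$ is a constant multiple of
$$(2-\zeta)(3-2\zeta)^{-3/2}\qquad\text{and}\qquad(2+\zeta)(1+2\zeta)^{-3/2}.$$
At $x=0$ we have $\zeta=1/2$ and $d\zeta/dx=-1/4$. The Jacobians are therefore
$$\begin{pmatrix}0&4/3\\-5/24&0\end{pmatrix},\qquad\begin{pmatrix}0&-4\\11/40&0\end{pmatrix}.$$
They are linearly independent. So $\mathcal Z$ contains fields $Z_\pm$ that vanish at $z_*$ and have Jacobians
$$B_+=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad B_-=\begin{pmatrix}0&0\\1&0\end{pmatrix}.$$

Suppose that $\nu$ is a measure as in the statement. The density of its projection is $G$-invariant, hence constant, by Lemma 3 applied to its square root. After normalization, $\nu=\nu_z(d\alpha)\,\kappa(dz)$, where each $\nu_z$ is a probability measure on the directions $(\cos\alpha,\sin\alpha)$.

For a matrix $B$, let $\Gamma_B$ be the vector field on the circle of directions induced by $\dot\eta=-B^T\eta$. The lift of a field $Z$ to $\Sigma$ is $Z+\Gamma_{DZ(z)}$, which is linear in $Z$. For a trigonometric monomial $\beta(\alpha)$, put $\bar\beta(z)=\int\beta\,d\nu_z$. Test the invariance of $\nu$ against products $\psi(z)\beta(\alpha)$. Since the fields in $\mathcal Z$ preserve $\kappa$, this gives
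$$Z\bar\beta(z)=\int\Gamma_{DZ(z)}\beta\,d\nu_z,\qquad Z\in\mathcal Z,\tag{12}$$
in the sense of distributions. The right side is locally bounded, and $\mathcal Z$ spans the tangent plane. Hence $\nabla\bar\beta$ is essentially bounded near $z_*$, and (12) holds almost everywhere. For $Z=Z_\pm$ its left side is $O(|z-z_*|)$.

Choose $z_k\to z_*$ outside the countably many exceptional null sets, so that $\nu_{z_k}$ converges weakly to a probability measure $\nu_*$. Then $\int\Gamma_{B_\pm}\beta\,d\nu_*=0$ for every $\beta$. Up to sign, the fields $\Gamma_{B_\pm}$ are $\cos^2\alpha\,\partial_\alpha$ and $\sin^2\alpha\,\partial_\alpha$. Thus
$$\int\beta'\cos^2\alpha\,d\nu_*=\int\beta'\sin^2\alpha\,d\nu_*=0.$$
Adding these identities shows that $\nu_*$ is uniform. But then the first integral equals $1/2$ for $\beta=\sin2\alpha$, a contradiction. □

We need the following standard facts [24, Chap. I]. Let $\Psi$ be the set of classical pseudodifferential operators of order zero on $\mathcal P$ whose kernels have compact support in $\mathcal P\times\mathcal P$.

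- $\Psi$ is a $*$-algebra of bounded operators on complex $L^2(\kappa)$.
- The principal symbol is a $*$-homomorphism from $\Psi$ onto $C_c^\infty(\Sigma)$, and operators with zero principal symbol are compact.
- Let $U_gf=f\circ g^{-1}$ for $g\in G$. If $B\in\Psi$ has principal symbol $\psi$, then $U_g^{-1}BU_g\in\Psi$ has principal symbol $\psi\circ\hat g$.

*Proof of Theorem 3* Let $\mathcal H_j$ consist of the functions of $p_1,\dots,p_j$ that have mean zero in $p_j$. The functions of mean zero form the orthogonal sum $\mathcal H_1\oplus\dots\oplus\mathcal H_N$. Each summand is invariant under the diagonal action of $G$, and hence under $\Pi_0$ and $\Pi_1$. It therefore suffices to prove (11) on each $\mathcal H_j$, with a constant independent of $j$.

Suppose that no such constant exists. Then there are unit vectors $v_k\in\mathcal H_{j_k}$ with $\|v_k-\Pi_iv_k\|\to0$ for $i=0,1$. Write $v_k=v_k(z,z')$, where $z=p_{j_k}$ and $z'$ collects the other variables. Then
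$$\int v_k(z,z')\,\kappa(dz)=0,\qquad\|v_k(g\,\cdot,g\,\cdot)-v_k\|\to0.\tag{13}$$
The convergence is uniform for $g$ in either flow, and it holds for each fixed $g\in G$.

Put $r_k(z)=\|v_k(z,\cdot)\|$. By the triangle inequality, $\|r_k\circ g-r_k\|\to0$ uniformly over both flows. Since $r_k\ge0$ and $\|r_k\|=1$, Lemma 3 gives
$$r_k\to1\quad\text{in }L^2(\kappa).\tag{14}$$

Fix a free ultrafilter on $\mathbb N$. For a bounded operator $B$ on $L^2(\kappa)$, acting in the variable $z$, define
$$\omega(B)=\lim_k\langle(B\otimes\mathrm{Id})v_k,v_k\rangle$$
along the ultrafilter. This is a bounded positive linear functional, and (13) gives $\omega(U_g^{-1}BU_g)=\omega(B)$.

On compact operators, $\omega(B)=\operatorname{tr}(SB)$ for a unique trace-class operator $S\ge0$. By uniqueness, $S$ commutes with every $U_g$. The first part of (13) gives $S1=0$. There are two cases.

*Case 1: $S\ne0$.* An eigenspace of $S$ with positive eigenvalue is finite-dimensional, $G$-invariant and orthogonal to the constants. Taking real and imaginary parts gives a nonzero real space $E$ with the same properties.

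The flows of the fields spanning $\mathcal Z$ act on $E$ by continuous, hence smooth, one-parameter groups. So $Zf\in E$ for all $Z\in\mathcal Z$ and $f\in E$, and consequently $E\subset H^1_{\rm loc}(\mathcal P)$.

Give the pairs $(z,f)$ the product of $\kappa$ and the uniform measure on the unit sphere of $E$. This measure is invariant under $(z,f)\mapsto(gz,U_gf)$. The set $\{df(z)\ne0\}$ is invariant. It has positive measure, because nonzero elements of $E$ are nonconstant and $\mathcal P$ is connected. Restrict the measure to this set and push it forward by $(z,f)\mapsto(z,[df(z)])$. The result contradicts Lemma 4.

*Case 2: $S=0$.* For $B\in\Psi$, the number $\omega(B)$ now depends only on the principal symbol $\psi$ of $B$. Denote it by $\nu(\psi)$.

Suppose that $\psi\ge0$. Choose a real $\chi\in C_c^\infty(\mathcal P)$ equal to one on the projection of $\operatorname{supp}\psi$. For $\varepsilon>0$, the function $\psi+\varepsilon\chi^2=(\chi\sqrt{\psi+\varepsilon})^2$ is the principal symbol of an operator of the form $B^*B$. Hence $\nu(\psi+\varepsilon\chi^2)\ge0$, and letting $\varepsilon\to0$ gives $\nu(\psi)\ge0$.

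Thus $\nu$ is a Radon measure on $\Sigma$, and it is $G$-invariant because $\omega$ is. Taking $B$ to be a multiplication operator and using (14), we find that $\nu$ projects to $\kappa$. This again contradicts Lemma 4. □

### 3.2 Time Reversal

The dissipation (8) controls $X_0$ and $X_1$ on different time intervals, during which the Hamiltonian flow keeps acting. The next lemma transfers this control to the switching times. Its constants do not depend on $V$.

**Lemma 5** *Fix $i\in\{0,1\}$ and $f\in L^2(\mu)$. Put $f_t=Q^i_{t/\gamma}f$ and $\delta^2=\|f\|^2-\|f_1\|^2$. Then*
$$\|f-\Pi_if\|\le3\delta,\qquad\|f-f_1\|\le5\delta,\qquad\int_0^1\|f-f_t\|^2\,dt\le16\delta^2.$$

*Proof* Let $d(t)=\|f_t-\Pi_if_t\|$. By (7) and (8), $\int_0^1d(t)^2\,dt\le\delta^2/2$.

Take $0\le s\le t\le1$ and let $r=(s+t)/2$. The identity $Q^*R=RQ$ and (7) give
$$\langle f_s,Rf_t\rangle=\langle f_r,Rf_r\rangle\ge\|f_r\|^2-2d(r)^2.$$
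Since $\|f_t\|$ is nonincreasing in $t$, it follows that
$$\|f_s-Rf_t\|^2\le\delta^2+4d(r)^2.$$
Apply this to the pairs $(0,t)$ and $(t,1)$, and integrate over $t$. We obtain
$$\int_0^1\|f-Rf_t\|^2\,dt\le5\delta^2,\qquad\int_0^1\|f_1-Rf_t\|^2\,dt\le5\delta^2.$$
In addition, $\|(1-\Pi_i)Rf_t\|=d(t)$ and $\|Rf_t-f_t\|\le2d(t)$. The three claims now follow from the triangle inequality in $L^2(dt\,d\mu)$, because
$$\sqrt5+1/\sqrt2<3,\qquad2\sqrt5<5,\qquad\sqrt5+\sqrt2<4.\qquad□$$

### 3.3 Decay over One Period

Let $f\in L^2_0$ and $\delta^2=\|f\|^2-\|Mf\|^2$. Let $\bar f(q)$ be the Gaussian average of $f$ over $p$.

Apply Lemma 5 to $f$ with $i=0$, and to $Q^0_{1/\gamma}f$ with $i=1$. The two losses of squared norm add up to $\delta^2$, so
$$\|f-\Pi_0f\|\le3\delta,\qquad\|f-\Pi_1f\|\le8\delta,\qquad\|f-Mf\|\le10\delta.\tag{15}$$
Put $f_t=Q^0_{t/\gamma}f$. Theorem 3, applied for each fixed $q$, and Lemma 5 give
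$$\|f-\bar f\|\le C\delta,\qquad\int_0^1\|f_t-\bar f\|\,dt\le C\delta.\tag{16}$$

Let $\varphi=p\cdot b(q)$ with $b\in C_c^\infty(\Omega;\mathbb R^n)$. A cutoff in $p$ shows that (9) holds for this $\varphi$. Since $X_0^2\varphi=-\varphi$ and $\langle\bar f,\varphi\rangle=0$, it reads
$$\langle\bar f,L_H\varphi\rangle=-\gamma\langle f_1-f,\varphi\rangle-\int_0^1\langle f_t-\bar f,L_H\varphi+\gamma\varphi\rangle\,dt.$$
Now $L_H\varphi=p\cdot(Db)p-\nabla V\cdot b$. Averaging over $p$ on the left, we obtain
$$|\langle\bar f,\operatorname{div}b-\nabla V\cdot b\rangle|\le C\delta\big(\gamma\|b\|+\|L_H\varphi\|\big).\tag{17}$$

*Proof of Theorem 1* Suppose that $f\in L_0^2$ and $Mf=f$. Then $\delta=0$. By (16), $f=\bar f$, and by (17), $\nabla\bar f=0$ in the sense of distributions. Since $\Omega$ is connected, $f=0$.

The stationary chain with transition operator $M$ is therefore ergodic. So is the chain of path segments over successive periods, because its transition law depends only on the endpoint of the segment. Birkhoff's theorem gives the convergence of time averages.

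Since $1-M$ is injective on $L_0^2$, the range of $1-M^*$ is dense in $L_0^2$. The last estimate in (15) does not depend on the order of the two phases, so it also holds for $M^*=RQ^0_{1/\gamma}Q^1_{1/\gamma}R$. Hence
$$\|(M^*)^k(1-M^*)f\|^2\le100\big(\|(M^*)^kf\|^2-\|(M^*)^{k+1}f\|^2\big)\to0.$$
Thus $(M^*)^k\to0$ strongly on $L^2_0$. An initial density $\rho\in L^2(\mu)$ evolves into $P_t^*\rho$, and
$$\|P_t^*\rho-1\|\le\|(M^*)^{\lfloor\gamma t/2\rfloor}(\rho-1)\|\to0.$$
Approximation in $L^1(\mu)$ extends the convergence in total variation to all densities. □

*Proof of Theorem 2* Take $b=\nabla u$ with $u\in C_c^\infty(\Omega)$, and write $\Delta_V=\Delta-\nabla V\cdot\nabla$. The Poincaré inequality gives
$$\|\nabla u\|^2\le m^{-1}\|\Delta_Vu\|^2.$$
Two integrations by parts give, with the Hilbert-Schmidt norm on matrices,
$$\|\nabla^2u\|^2=\|\Delta_Vu\|^2-\langle\nabla u,\nabla^2V\,\nabla u\rangle\le(1+K/m)\|\Delta_Vu\|^2.$$
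Gaussian integration in $p$ gives $\|L_H\varphi\|^2=\|\Delta_Vu\|^2+2\|\nabla^2u\|^2$. Setting $\Theta=(m+K+\gamma^2)/m$, we can therefore write (17) as
$$|\langle\bar f,\Delta_Vu\rangle|\le C\delta\sqrt\Theta\,\|\Delta_Vu\|.\tag{18}$$

The functions $\Delta_Vu$ are dense among the square-integrable functions of $q$ with mean zero. Indeed, a function $F$ orthogonal to all of them is smooth and solves $\Delta_VF=0$. Hence $\|\nabla(\chi F)\|=\|F\nabla\chi\|$ for all $\chi\in C_c^\infty(\Omega)$. On $\mathbb R^n$ or $\mathbb T^n$ we can let $\chi\to1$ with $\sup|\nabla\chi|\to0$, so $F$ is constant.

Thus (18) yields $\|\bar f\|\le C\delta\sqrt\Theta$. Together with (16), this gives
$$\|f\|^2\le C_1\Theta\,\big(\|f\|^2-\|Mf\|^2\big)$$
for an absolute constant $C_1\ge1$. So the norm of $M$ on $L_0^2$ is at most $e^{-1/(2C_1\Theta)}$. Finally, $P_t$ is the product of $M^{\lfloor\gamma t/2\rfloor}$ and a contraction of $L_0^2$. This proves (10) with $c=1/(4C_1)$. □

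## 4 Comparison with Langevin Dynamics

Throughout this section we assume the hypotheses of Theorem 2.

### 4.1 Relaxation Time

The relaxation time $t_{\rm rel}$ of a process is the infimum of the times at which its evolution operator has norm at most $1/2$ on $L^2_0$. To compare (4) with the true performance of (1), we need lower bounds. Bounds of the following kind are known [11, 12], and we include the short argument.

**Theorem 4** *(i) If $K\le m+\gamma^2$, in particular if $V$ is convex, then the relaxation time of (4) is at most $C$ times that of (1) with the same $\gamma$.*

*(ii) If $V$ is convex and $\gamma=\sqrt m$, then the relaxation time of (4) is at most $C$ times that of any Markov process on phase space that preserves $\mu$ and satisfies $dq=p\,dt$.*

*Proof* The argument of Lemma 2 applies to the Langevin semigroup $T_t$. It gives (8) with $\nabla_p$ in place of $X_i$, and (9) with $\Delta_p-p\cdot\nabla_p$ in place of $X_i^2$.

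First let $f=F(H)$ have mean zero, where $F$ is smooth and eventually constant, and $|F'|\le1$. Then $L_Hf=0$ and $\|\nabla_pf\|^2\le n$, so
$$\|f\|^2-\langle T_tf,f\rangle=\gamma\int_0^t\langle\nabla_pT_sf,\nabla_pf\rangle\,ds\le\sqrt{\gamma tn/2}\,\|f\|.$$
As $F'$ tends to one, $\liminf\|f\|^2\ge\operatorname{Var}_\mu H\ge n/2$. Hence $t_{\rm rel}\ge1/(4\gamma)$.

Next let $u(q)$ be a test function minus its mean. Gaussian integration by parts gives
$$\|u\|^2-\langle T_tu,u\rangle=\int_0^t\langle\nabla_pT_su,\nabla u\rangle\,ds\le\sqrt{t/(2\gamma)}\,\|u\|\,\|\nabla u\|.$$
Hence $t_{\rm rel}\ge\gamma/(2m)$. The two bounds show that (1) has $t_{\rm rel}\ge(m+\gamma^2)/(6m\gamma)$. By (10), the relaxation time of (4) is at most $(\log4)/\lambda$, and (i) follows.

For a process as in (ii), started from $\mu$, we have $\mathbb E|u(q(t))-u(q(0))|^2\le t^2\|\nabla u\|^2$. Its evolution operator therefore has norm at least $1-mt^2/2$ on $L_0^2$, so $t_{\rm rel}\ge m^{-1/2}$. For (4) with $K=0$ and $\gamma=\sqrt m$, we have $\lambda=c\sqrt m/2$. □

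### 4.2 Perturbation of the Dynamics

The rate (10) does not come from a coupling that strengthens with $n$. Let $v_\gamma(t)=n^{-1}\mathbb E_\mu[p(0)\cdot p(t)]$ be the momentum autocorrelation function of (4). Let $v_0$ be that of the Hamiltonian flow.

**Theorem 5** *If in addition $\nabla^2V$ has operator norm at most $\Lambda^2$ everywhere, then*
$$|v_\gamma(t)-v_0(t)|\le C\gamma t\,e^{2\Lambda t}.$$

*Proof* Let $\varphi^l_s$ be the $l$-th scalar momentum component composed with the Hamiltonian flow at time $s$. The variational equation shows that $\partial p(s)/\partial p(0)$ has operator norm at most $e^{\Lambda|s|}$. Since $|Y_i(z)|\le C|z|$,
$$\sum_{l=1}^n\|X_i\varphi^l_s\|^2\le Cne^{2\Lambda|s|}.\tag{19}$$

Fix $t$ and $l$, and drop the index $l$. For $0\le s\le t$, let $f_s$ be the expectation of $\varphi_0$ at time $t$ under (4), as a function of the state at time $t-s$. Write $X=X_{\sigma(t-s)}$. For any fixed $\tau$,
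$$\langle f_t,\varphi_{t+\tau}\rangle-\langle\varphi_0,\varphi_\tau\rangle=-\gamma\int_0^t\langle Xf_s,X\varphi_{s+\tau}\rangle\,ds.\tag{20}$$
To see this, use (9) on each phase with the time-dependent test function $\chi_k\varphi_{s+\tau}$, which solves $\partial_s\varphi=L_H\varphi$, and let $k\to\infty$.

By (8),
$$2\langle f_t,\varphi_t\rangle\le1+\|f_t\|^2\le2-2\gamma\int_0^t\|Xf_s\|^2\,ds.$$
Comparing with (20) for $\tau=0$ and using Cauchy-Schwarz, we get $\int_0^t\|Xf_s\|^2ds\le\int_0^t\|X\varphi_s\|^2ds$.

Now take $\tau=-t$ in (20) and sum over $l$. The left side becomes $n(v_\gamma(t)-v_0(t))$. By Cauchy-Schwarz and (19), the right side is at most $Cn\gamma te^{2\Lambda t}$ in absolute value. □

### 4.3 A Fixed Realization of the Noise

Langevin trajectories driven by the same noise can synchronize [25]. For a harmonic potential, the difference of two such trajectories solves a damped oscillator equation. A fixed noise path therefore collapses every ensemble onto one trajectory. The thermostat (4) has no such defect. Let $\Phi_t$ be its solution map, which depends on $W$.

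**Theorem 6** *(i) Any finite number of copies of (4), all driven by the same $W$, satisfy (10) with respect to the product of their canonical measures, with the same $\lambda$.*

*(ii) For $f\in L^2_0$ and $\rho\in L^2(\mu)$,*
$$\mathbb E\,\langle f\circ\Phi_t,\rho\rangle^2\le2e^{-\lambda t}\|f\|^2\|\rho\|^2.\tag{21}$$

*(iii) Fix $\Delta t>0$. For almost every path $W$, the maps $\Phi_{k\Delta t}$ preserve $\mu$, and*
$$\lim_{k\to\infty}\langle f\circ\Phi_{k\Delta t},\rho\rangle=\int f\,d\mu\int\rho\,d\mu\qquad\text{for all }f,\rho\in L^2(\mu).$$

*Proof* The copies together form the system (4) for the potential $V(q)+V(q')+\cdots$. This potential has the same $K$. It also has the same $m$, by tensorization of the Poincaré inequality [3]. This proves (i).

For (ii) we use the two-point motion, as in [10]. If $P_t^{(2)}$ is the evolution operator of two copies, the left side of (21) equals $\langle P^{(2)}_t(f\otimes f),\rho\otimes\rho\rangle$. So (21) follows from (i).

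For $\rho=1$ this quantity vanishes, because $\mu\otimes\mu$ is invariant. Letting $f$ range over a countable family that determines probability measures, we see that each $\Phi_t$ preserves $\mu$ almost surely. By (21) and the Borel-Cantelli lemma, the limit in (iii) holds almost surely for all $f,\rho$ in a countable dense set. It extends to all of $L^2(\mu)$, because composition with $\Phi_{k\Delta t}$ is an isometry. □

## 5 Conclusion

One scalar Brownian motion, coupled to the momenta through the fields (3), gives an ergodic thermostat for every confining potential. On $\mathbb R^n$ or a torus, under a Poincaré inequality and a lower bound on the Hessian, it satisfies the same dimension-free $L^2$ estimate as Langevin dynamics. For convex potentials and a suitable coupling, its relaxation time is optimal up to an absolute factor. The degeneracy of the noise emphasized in [19] is thus compatible with rapid convergence.

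The constant $c$ comes from a compactness argument, and we have no numerical value for it. Estimate (10) is an $L^2$ bound: for an initial density whose norm is exponentially large in $n$, it guarantees equilibration only after a time of order $n/\lambda$. The perturbation bound in Theorem 5 is uniform in $n$ but does not decay with $n$. It remains open whether a time-independent thermostat with smooth coefficients and a single noise can match (10) at a comparable coupling strength.
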